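# Implicit Regularization of Gradient Descent for Agnostic Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient descent (GD) on an unregularized, over-parameterized factorization $UV^\top$. Known global guarantees for matrix completion by this method require uniform sampling, an incoherent low-rank target, and the square loss. We show that GD generalizes without any of the three. Suppose that entries are drawn from an unknown distribution of bounded density, that responses are arbitrary, and that the loss is smooth and convex. Then early-stopped GD predicts within $\varepsilon$ of the best bounded rank-$r$ matrix from $d\cdot\mathrm{poly}(r,1/\varepsilon,\log d)$ samples, where $d$ is the dimension. For the square loss, a well-conditioned low-rank target, and unknown sampling probabilities within a constant factor of uniform, GD attains the minimax rate up to logarithmic factors.

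Both results rest on an oracle inequality that holds for *every* smooth convex function of $UV^\top$: after time $\tau$, GD competes with each matrix of bounded nuclear norm up to an error $\widetilde O(\tau^{-1/2})$, while its own nuclear norm stays under control. We prove that the exponent $1/2$ is sharp, even for least squares with a rank-one solution.

## 1 Introduction

In matrix completion, we observe responses $y_1,\dots,y_m$ at positions $(i_a,j_a)$ of a $d_1\times d_2$ matrix and wish to predict the responses elsewhere. Write $d=d_1+d_2$. Given a loss $\phi$, the standard approach solves

$$
\min_{U\in\mathbb R^{d_1\times r'},\,V\in\mathbb R^{d_2\times r'}}\ f(U,V)=\frac1m\sum_{a=1}^m\phi\big(d\,(UV^\top)_{i_aj_a},\,y_a\big)\tag{MC}
$$

by gradient descent. The factor $d$ only fixes units. When $r'$ is large, the model can represent every matrix, so any generalization must come from the algorithm.

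Ma et al. (2020) and Chen et al. (2020) proved that unregularized GD succeeds from a spectral initialization. Kim and Chung (2023) treated small random initialization in rank one. Ma and Fattahi (2024) obtained global convergence for positive semidefinite targets of any rank, including the over-parameterized regime. All of these works assume uniform sampling, an incoherent low-rank target, and the square loss. The expected objective is then a Frobenius distance to the target, and the proofs treat the sample as a perturbation of that explicit problem.

In applications, observation probabilities are unequal and unknown, responses are often binary, and no low-rank model is exact. The expected objective is then hard in its own right. Cheng and Ge (2018) showed that unequal probabilities can create spurious local minima and mislead spectral initialization. Nuclear norm methods tolerate these features, but GD does not minimize the nuclear norm in general (Razin and Cohen, 2020; Li et al., 2021). This leads to the following question.

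> *Does GD on a matrix factorization have an implicit regularization guarantee for general convex losses, and is it strong enough to complete matrices when neither the sampling distribution nor a correct model is known?*

### 1.1 Summary of Contributions

We answer both parts affirmatively. Table 1 compares the assumptions with those of earlier work.

- **Agnostic matrix completion.** Early-stopped GD competes with every matrix of bounded normalized nuclear norm, from a number of samples nearly linear in $d$ (Theorem 1). To our knowledge, this is the first global guarantee for unregularized GD under non-uniform sampling, and the first for one-bit completion.

- **The minimax rate for low-rank targets.** For the square loss and a well-conditioned low-rank target, GD reaches mean squared error $\widetilde O(d/m)$ under unknown non-uniform sampling (Theorem 2).

- **A sharp law of implicit regularization.** For every smooth convex loss, GD satisfies a nuclear norm oracle inequality with error $\widetilde O(\tau^{-1/2})$ at time $\tau$ (Theorem 3). No isometry, commutativity or strong convexity is needed. A least-squares instance matches both the error and the growth of the norm (Theorem 4).

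| | Sampling | Target | Loss | Initialization |
|---|---|---|---|---|
| Ma et al. (2020), Chen et al. (2020) | uniform | incoherent, low rank | square | spectral |
| Kim and Chung (2023) | uniform | incoherent, rank one | square | small |
| Ma and Fattahi (2024) | uniform | incoherent, low rank | square | small |
| **Theorem 1** | unknown, density bounded above | arbitrary | smooth convex | small |
| **Theorem 2** | unknown, density bounded above and below | bounded, low rank | square | small |

*Table 1. Guarantees for unregularized GD. The earlier results give high-accuracy recovery from noiseless data. Theorems 1 and 2 give statistical error bounds.*

**Notations.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\sigma_k$ for the $k$-th largest singular value. We set $\|A\|_{\rm row}=\sqrt d\max_i\|A_{i,\cdot}\|$. The letters $c,C$ denote positive absolute constants, and $\widetilde O$ hides logarithmic factors.

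## 2 Problem Setup and Main Results

Stack the factors into $Z=[U;V]\in\mathbb R^{d\times r'}$. The algorithm is

$$
Z_{t+1}=Z_t-\eta\nabla f(Z_t),\qquad Y_t=U_tV_t^\top,\qquad \widehat X_t=d\,Y_t.\tag{GD}
$$

We call $\tau=\eta T$ the *time* after $T$ iterations.

**Condition 1 (Initialization).** We have $r'\ge d$ and $\alpha/2\le\sigma_d(Z_0)\le\|Z_0\|\le2\alpha$.

This holds for $Z_0=\alpha I$. For independent $N(0,\alpha^2/r')$ entries and $r'\ge16d$, it holds with probability at least $1-2e^{-d/2}$.

**Condition 2 (Sampling).** The triples $(i_a,j_a,y_a)$ are independent copies of $(i,j,y)$, and the law $\pi$ of $(i,j)$ satisfies $\pi_{ij}\le K/d^2$.

**Condition 3 (Loss).** For every $y$, the function $\phi(\cdot,y)$ is convex and nonnegative, its derivative $\phi'$ is 1-Lipschitz, and $\phi(0,y)\le1$.

The support of $\pi$ and the conditional law of $y$ are otherwise unrestricted. The risk of a matrix $X$ is $\mathcal L(X)=\mathbb E\,\phi(X_{ij},y)$.

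**Theorem 1 (Agnostic matrix completion).** *Assume Conditions 1–3 with $\alpha\le d^{-1/2}$. Let $\tau=\eta T\ge1$ and $\rho=\max\{1,\sup_{|z|\le8K\tau,\,y}|\phi'(z,y)|\}$. Suppose that*

$$
m\ge CK\rho^2\tau^2\,d\log m,\qquad \eta\le c\min\{\alpha^2,\,1/(K^2\tau)\}.
$$

*Fix any matrix $X$ and put $R=\max\{1,\|X\|_*/d\}$. With probability at least $1-m^{-5}$,*

$$
\mathcal L(\widehat X_T)\le\mathcal L(X)+C\log^3(m/\alpha)\sqrt{KR^3/\tau}.
$$

**Sample complexity.** A rank-$r$ matrix with entries in $[-1,1]$ has $R\le\sqrt r$. For Lipschitz losses, such as the logistic and Huber losses, $\widetilde O(K^3r^3d/\varepsilon^4)$ samples therefore suffice for excess risk $\varepsilon$. No incoherence parameter or condition number appears. For the square loss, $\rho=O(K\tau)$, and the bound remains $d\cdot\mathrm{poly}(K,r,1/\varepsilon)$ up to logarithms.

**Computational complexity.** We may take $\alpha=d^{-1/2}$. Then $T=O(d\tau+K^2\tau^2)$ with $\tau=\widetilde O(KR^3/\varepsilon^2)$.

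When the model is correct, the rate improves to the optimal one.

**Theorem 2 (Low-rank targets).** *Let $\phi(z,y)=\frac12(z-y)^2$, $|y|\le1$ and $\mathbb E[y\mid i,j]=X^\star_{ij}$. Let $r$ be the rank of $X^\star$ and put $\kappa=d/\sigma_r(X^\star)$. Assume Conditions 1 and 2, together with $\pi_{ij}\ge1/(Kd^2)$, $m\ge d$, $\alpha\le m^{-CK}$ and $\eta\le c\alpha^2$. With probability at least $1-m^{-5}$,*

$$
\min_{t\le m/\eta}\ \frac1{d^2}\|\widehat X_t-X^\star\|_F^2\le\Big(K\kappa\log\frac1\alpha\Big)^{C}\,\frac dm .
$$

Here $r\le\kappa^2$. For fixed $K$ and $\kappa$, the order $d/m$ is minimax optimal even under uniform sampling (Koltchinskii et al., 2011). The iteration uses neither $r$ nor $\pi$.

The next theorem drives both results and is not specific to completion. Let $f(U,V)=F(UV^\top)$ for a differentiable convex $F$, and let $D_F(Y',Y)=F(Y')-F(Y)-\langle\nabla F(Y),Y'-Y\rangle$.

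**Condition 4 (Smoothness up to a tolerance).** For all $Y,Y'$,
$$\|\nabla F(Y')-\nabla F(Y)\|\le\sqrt{2L\,D_F(Y',Y)}+\nu.$$

Every convex function that is $L$-smooth in the Frobenius norm satisfies this with $\nu=0$.

**Theorem 3 (Oracle inequality for every convex loss).** *Assume Conditions 1 and 4. Let $F_0=F(Y_0)$ and $\Gamma\ge\max_{t\le T}\|\nabla F(Y_t)\|$. Suppose that $\eta\Gamma\le\frac14$, $\eta F_0\le\alpha^2/16$, and*

$$
0\le f(Z_{t+1})\le f(Z_t)-\tfrac\eta2\|\nabla f(Z_t)\|_F^2\qquad(t<T).\tag{1}
$$

*Put $\ell=\log(64+32\tau F_0/\alpha^2+\Gamma\tau)$. For every $X$, with $R=\max\{\|X\|_*,4d\alpha^2\}$,*

$$
F(Y_T)+\frac{\|Y_T\|_*}{2\tau}\ \le\ F(X)+C\sqrt{\frac{LR^3\ell^3}{\tau}}+\frac{CR\ell^3}{\tau}+CR\nu\sqrt\ell .
$$

If $F$ is nonnegative and $L$-smooth, the step-size hypotheses hold with $\Gamma=\sqrt{2LF_0}$ for all small $\eta$. The theorem therefore covers gradient flow as well.

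Suppose that a matrix of bounded nuclear norm has zero loss. Then GD has loss $\widetilde O(\tau^{-1/2})$ and nuclear norm $\widetilde O(\tau^{1/2})$. For commuting measurements, where the flow is mirror descent, the corresponding bounds are $\widetilde O(\tau^{-1})$ and $\widetilde O(1)$. This difference is unavoidable.

**Theorem 4 (Sharpness).** *Let $n\ge C$ be a multiple of six and let $\alpha\le n^{-C}$. There is a $C$-smooth least-squares loss $F$ on square matrices of size $4n/3+1$, with $F(0)=\frac12$, such that the following hold.*

1. *Some rank-one $X$ has $F(X)=0$ and $\|X\|_*\le C\log(1/\alpha)$.*
2. *Gradient flow from $Z_0=\alpha I$ has $F(Y_\tau)\ge1/(8n)$ and $\|Y_\tau\|_*\ge n/20$ at a time $\tau\asymp n^2\log(1/\alpha)$.*

## 3 Proof Outline

Write $G_t=\nabla F(Y_t)$, $g_t=\|G_t\|$ and $h_t=\|\nabla f(Z_t)\|_F^2$. The update is

$$
Z_{t+1}=(I-\eta\mathcal G_t)Z_t,\qquad\mathcal G_t=\begin{pmatrix}0&G_t\\G_t^\top&0\end{pmatrix}.
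$$

Descent controls $h_t$, whereas comparison with another matrix requires control of $g_t$. Near a saddle point, the first is small and the second is not.

### 3.1 Large Gradients Cannot Persist

The imbalance $U^\top U-V^\top V$ is nearly conserved. As a result, a direction can shrink only if another one grows, and the whole linear evolution stays polynomially bounded.

**Lemma 5 (Bounded propagation).** *Under the hypotheses of Theorem 3, for all $t<s\le T$,*
$$\|(I-\eta\mathcal G_{s-1})\cdots(I-\eta\mathcal G_t)\|\le e^\ell.$$

A gradient of size $g$ that stayed nearly constant for time $C\ell/g$ would violate this bound. The gradient must therefore change, and a change costs a decrease of the loss.

**Lemma 6 (Maximal inequality).** *Under the same hypotheses, let $t<t'\le T$ and $h_t^*=\max_{1\le n\le t'-t}\frac1n\sum_{j=t}^{t+n-1}h_j$. Then*

$$
g_t\le C\ell\,(Lh_t^*)^{1/3}+14\nu\sqrt\ell+\min\Big\{\Gamma,\frac{5\ell}{\eta(t'-t)}\Big\}.
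$$

Summing this inequality gives Theorem 3 (Appendix C). The argument never identifies which saddle points GD visits, or how many.

### 3.2 Application to Matrix Completion

The sampled loss is far from smooth along sparse directions, so Condition 4 with $\nu=0$ would force $L$ to grow with $d$. We show that these directions cost only a tolerance $\nu$ at the level of the statistical noise. Unbounded loss derivatives are handled by a deterministic bound on the rows of $Z_t$, which replaces leave-one-out analysis.

For $\tau\lesssim1/\nu$, the term $\|Y_T\|_*/(2\tau)$ in Theorem 3 pays for the generalization gap of $Y_T$. This gives Theorem 1 (Appendix D).

### 3.3 Improved Results for Low-Rank Targets

Theorem 3 brings the training error below a small threshold in polylogarithmic time. From then on, the part of $Z_t$ outside the target subspaces decays at a rate determined by its effective rank. A weighted volume estimate bounds that rank by the accumulated training error. Together, the two bounds give Theorem 2 (Appendix E).

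### 3.4 The Hard Instance

The instance offers two ways to fit the data: a chain of $n$ diagonal entries that can only be learned in order, and a single rank-one direction. Non-commuting measurements repeatedly exchange the rank-one direction with unused ones. It stays small while the chain is learned (Appendix F).

## 4 Conclusion and Future Directions

GD on a wide factorization obeys a nuclear norm oracle inequality for every smooth convex loss. The inequality has a sharp exponent, and it is strong enough for agnostic matrix completion with nearly linear sample size.

Several questions remain. Nuclear-norm-constrained empirical risk minimization needs only $\varepsilon^{-2}$ where Theorem 1 needs $\varepsilon^{-4}$. The instance of Theorem 4 is not a completion problem, so we do not know whether this gap is necessary for completion. Our proofs also require width at least $d$ and inverse-polynomial step sizes, and they do not give exact recovery from noiseless non-uniform samples.

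## Appendix A. Related Work

**Completion beyond uniform sampling.** Explicit norm constraints or penalties give agnostic bounds (Srebro and Shraibman, 2005; Foygel et al., 2011), fast rates under general sampling (Klopp, 2014), and one-bit recovery (Davenport et al., 2014). Cheng and Ge (2018) and Kelner et al. (2024) handle semi-random observations by reweighting them. Recent nonconvex analyses of general losses (Cui and Xu, 2026) and informative missingness (Chen et al., 2026) start from an accurate initial point. Under uniform sampling, Cai et al. (2026) obtain nearly optimal exact recovery with Riemannian methods and a multiscale initialization.

**Implicit regularization.** Gunasekar et al. (2017) conjectured that GD with vanishing initialization minimizes the nuclear norm, and proved this for commuting measurements. Wu and Rebeschini (2021) studied the associated mirror descent. Li et al. (2018) and Stöger and Soltanolkotabi (2021) proved recovery under restricted isometry. Li et al. (2021) refuted the general conjecture. Theorems 3 and 4 identify the quantitative part that survives.

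**Techniques.** Conservation of the imbalance is due to Arora et al. (2018) and Du et al. (2018). Min et al. (2021) used it to obtain convergence rates proportional to the imbalance, which is of order $\alpha^2$ here. In Theorem 3, the time depends on $\alpha$ only logarithmically. Charging movement to a decrease of the loss is the "improve or localize" principle of Jin et al. (2018). Lemma 7(b) follows Chen and Li (2019). The split into light and heavy terms in Appendix E is in the spirit of Feige and Ofek (2005). Appendix F uses the chain quadratic of Nesterov (2004) and the sign-change principle for tridiagonal systems (Smillie, 1984).

## Appendix B. Preliminaries

Let $S_a=d\,e_{i_a}e_{j_a}^\top$ and $H_a=\langle S_a,H\rangle$. Define

$$
\langle H,H'\rangle_m=\frac1m\sum_aH_aH'_a,\qquad\langle H,H'\rangle_\pi=\mathbb E\,H_1H'_1,\qquad\mathcal D=\langle\cdot,\cdot\rangle_m-\langle\cdot,\cdot\rangle_\pi .
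$$

Then $\|H\|_\pi^2\le K\|H\|_F^2$. Let $\hat\pi$ be the empirical law of the positions. Put $\lambda=C_0\sqrt{Kd\log m/m}$ for a large constant $C_0$. We only need the case $\lambda\le1$.

We use the matrix Bernstein inequality (Tropp, 2015) in the following form. Suppose $M$ has dimensions at most $d$, $\|M\|\le b$, and $\|\mathbb EMM^\top\|,\|\mathbb EM^\top M\|\le v$. Then the mean of $m$ independent copies is within $C(\sqrt{vu/m}+bu/m)$ of $\mathbb EM$ with probability at least $1-2de^{-u}$. For $S_a$, we may take $b=d$ and $v=Kd$.

**Lemma 7.** *With probability at least $1-m^{-8}$, the following hold for all $\epsilon\in(0,1]$, all index sets $I,J$, and all matrices of compatible sizes.*

*(a) Each row and each column contains at most $2Km/d$ samples.*

*(b) $|\mathcal D(AB^\top,A'B'^\top)|\le\lambda\|A\|_F\|A'\|_{\rm row}\|B\|_{\rm row}\|B'\|_F$.*

*(c) $|(\hat\pi-\pi)(I\times J)|\le\epsilon K|I||J|/d^2+\lambda^2(|I|+|J|)/(\epsilon d)$.*

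*(d) If $A$ and $B$ have $k$ columns, then*
$$
|\mathcal D(AB^\top,AB^\top)|\le\epsilon K\|A\|_F^2\|B\|_F^2+\frac{2k\lambda^2}\epsilon\big(\|A\|_F^2\|B\|_{\rm row}^2+\|A\|_{\rm row}^2\|B\|_F^2\big).
$$

*Proof.* Part (a) is Chernoff's bound.

For (b), matrix Bernstein gives $\|d^2(\hat\pi-\pi)\|\le d\lambda$. Test this matrix against the two matrices with rows $A_i\otimes A_i'$ and $B_j\otimes B_j'$.

For (c), there are at most $d^s$ pairs with $|I|+|J|=s$. Apply scalar Bernstein with $u=Cs\log m$, take a union bound, and use the arithmetic–geometric mean inequality.

For (d), integrate (c) over the level sets of the positive and negative parts of two vectors $x,x'$. This gives

$$
d^2|x^\top(\hat\pi-\pi)x'|\le\epsilon K\|x\|_1\|x'\|_1+\frac{2d\lambda^2}{\epsilon}\big(\|x\|_1\|x'\|_\infty+\|x\|_\infty\|x'\|_1\big).
$$

Take $x_i=A_{ip}A_{iq}$ and $x'_j=B_{jp}B_{jq}$, sum over $p,q$, and apply Cauchy–Schwarz. ∎

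**Lemma 8.** *Fix $\theta>0$ and $\rho$-Lipschitz functions $\psi(\cdot,y)$ with $\psi(0,y)=0$. With probability at least $1-m^{-10}$,*
$$\sup_{\|H\|_*\le\theta}\Big|\frac1m\sum_a\psi(H_a,y_a)-\mathbb E\psi(H_1,y_1)\Big|\le\rho\theta\lambda.$$

*Proof.* By symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12), the $L^q$ norm of the supremum is at most $4\rho\theta$ times that of $\|\frac1m\sum_a\epsilon_aS_a\|$, where the $\epsilon_a$ are random signs. Bound the latter by matrix Bernstein with $q=10\log m$, and apply Markov's inequality. ∎

## Appendix C. Proofs for the Oracle Inequality

### C.1 Proof of Lemma 5

Let $J=\mathrm{diag}(I_{d_1},-I_{d_2})$. Since $J\mathcal G_t=-\mathcal G_tJ$,

$$
Z_{t+1}^\top JZ_{t+1}-Z_t^\top JZ_t=\eta^2(\mathcal G_tZ_t)^\top J(\mathcal G_tZ_t).
$$

By (1), $\eta\sum_{t<T}h_t\le2F_0$. Hence

$$
\|Z_t^\top JZ_t-Z_0^\top JZ_0\|\le2\eta F_0\le\alpha^2/8,\qquad\|Z_t\|\le M:=2\alpha+\sqrt{2\tau F_0}.\tag{2}
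$$

As $Z_0$ has full row rank, $\sigma_d(Z_0^\top JZ_0)\ge\alpha^2/4$. Thus $M\sigma_d(Z_t)\ge\sigma_d(Z_t^\top JZ_t)\ge\alpha^2/8$. The product in the lemma equals $Z_sZ_t^+$, where $Z_t^+$ is the pseudoinverse. Its norm is at most $8M^2/\alpha^2\le e^\ell$. ∎

### C.2 Proof of Lemma 6

Write $g=g_t$. We may assume $g>14\nu\sqrt\ell$ and $g>5\ell/(\eta(t'-t))$. Let $w=\lceil4\ell/(\eta g)\rceil$. Then $\eta w\le5\ell/g$, so $t+w\le t'$.

**The gradient changes.** Put $\epsilon=g/(7\sqrt\ell)$, and suppose that $\|G_s-G_t\|\le\epsilon$ for $t\le s<t+w$. Let $A=-\mathcal G_t$. Its spectrum is symmetric, so it has a unit eigenvector $x_t$ with eigenvalue $g$. Let $x_{s+1}$ be the normalization of $(I-\eta\mathcal G_s)x_s$, and set $\varrho_s=x_s^\top Ax_s$.

Decompose $-\mathcal G_sx_s=\beta_sx_s+v$ with $v\perp x_s$. Then $x_{s+1}$ is proportional to $x_s+\eta'v$, where $\eta'=\eta/(1+\eta\beta_s)\le\frac43\eta$. Since $2g\eta'\le1$,

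$$
\begin{aligned}
(1+\eta'^2\|v\|^2)(\varrho_{s+1}-\varrho_s)&=2\eta'\langle Ax_s,v\rangle+\eta'^2v^\top(A-\varrho_sI)v\\
&\ge2\eta'(\|v\|^2-\epsilon\|v\|)-2g\eta'^2\|v\|^2\ \ge\ -\eta'\epsilon^2 .
\end{aligned}
$$

Therefore $\beta_s\ge\varrho_s-\epsilon\ge g-2\eta w\epsilon^2-\epsilon\ge g/2$. Over $w$ steps, $x_t$ is stretched by at least $(1+\eta g/2)^w\ge e^{4\ell/3}$. This contradicts Lemma 5.

**The change has a cost.** Some $s\in(t,t+w)$ thus has $\|G_s-G_t\|>\epsilon\ge2\nu$. Condition 4 gives $D_F(Y_s,Y_t)\ge g^2/(392L\ell)$.

Let $\delta Z=Z_s-Z_t$. Then $\|\delta Z\|_F\le\eta w\sqrt{h_t^*}\le5\ell\sqrt{h_t^*}/g$. Since $F(Y_s)\le F(Y_t)$,

$$
\begin{aligned}
D_F(Y_s,Y_t)&\le-\langle\nabla f(Z_t),\delta Z\rangle-\langle G_t,\delta U\,\delta V^\top\rangle\\
&\le\sqrt{h_t}\,\|\delta Z\|_F+\tfrac g2\|\delta Z\|_F^2\le18\ell^2h_t^*/g.
\end{aligned}
$$

The two bounds give $g^3\le CL\ell^3h_t^*$. ∎

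### C.3 Proof of Theorem 3

**Step 1.** We have $\|Z_{t+1}\|_F^2=\|Z_t\|_F^2-4\eta\langle G_t,Y_t\rangle+\eta^2h_t$. By convexity and (1),

$$
\langle G_t,Y_t\rangle\ge F(Y_t)-F(X)-Rg_t\ge F(Y_T)-F(X)-Rg_t+\frac\eta2\sum_{j=t}^{T-1}h_j .
$$

Sum over $t$, and use $\|Y_T\|_*\le\frac12\|Z_T\|_F^2$ and $\|Z_0\|_F^2\le R$. This gives

$$
\frac12\|Y_T\|_*+\tau\big(F(Y_T)-F(X)\big)+\frac14\sum_{t<T}\eta^2(t+1)h_t\le\frac R4+R\eta\sum_{t<T}g_t.\tag{3}
$$

**Step 2.** Consider an interval $[t_1,t_2)$ with $t_2\le\min\{2t_1,T\}$. Put $u=\eta t_1$ and $E=\eta\sum h_t$, where all sums in this step run over the interval. Define $h_t^*$ with $t'=t_2$.

Scanning from left to right covers $\{t:h_t^*>x\}$ by disjoint intervals on which $h$ has average greater than $x$. Hence $\eta\,\#\{t:h_t^*>x\}\le\min\{u,E/x\}$. Integration yields $\eta\sum(h_t^*)^{1/3}\le\frac32u^{2/3}E^{1/3}$. Also $\int_0^\tau\min\{\Gamma,5\ell/x\}\,dx\le10\ell^2$.

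Lemma 6 and Young's inequality now give

$$
R\eta\sum g_t\le\frac14uE+C\sqrt{LR^3\ell^3u}+14R\nu\sqrt\ell\,u+10R\ell^2 .
$$

**Step 3.** The first $\lceil1/(\eta\Gamma)\rceil$ indices contribute at most $2R$ to the right side of (3). Split the rest into at most $C\ell$ dyadic intervals. The sum on the left of (3) absorbs the terms $uE/4$, and the other terms involving $u$ form geometric series. Dividing by $\tau$ proves the theorem. ∎

## Appendix D. Proof of Theorem 1

Work on the event of Lemma 7 and put $b=8K\tau$. The sample size assumption gives $\rho\lambda\tau\le\frac14$. Condition 3 implies $\phi'^2\le2\phi$ and $\rho\le b+2$. Also $\|Z_0\|_{\rm row}^2\le4$, so $f(Z_0)\le15$.

**Step 1: bounded rows.** Let $u_i,v_j$ be the rows of $U_t,V_t$. Let $z_a$ be the current prediction for sample $a$, and let $\phi_a,\phi_a'$ be the loss and its derivative there. Write $a\sim i$ if sample $a$ lies in row $i$. The update is

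$$u_i^+=u_i-\eta\frac dm\sum_{a\sim i}\phi_a'v_{j_a}.$$

Convexity gives $\phi'_az_a\ge\phi_a-1$. By Cauchy–Schwarz and Lemma 7(a),

$$
d\|u_i^+\|^2\le d\|u_i\|^2+4K\eta-\big(2\eta-4K\eta^2\|Z_t\|_{\rm row}^2\big)\frac dm\sum_{a\sim i}\phi_a .
$$

The same holds for columns. Since $4K\eta b\le1$, induction gives

$$
\|Z_t\|_{\rm row}^2\le b\quad(t\le T),\qquad\eta\sum_{t<T}\frac dm\sum_{a\sim i}\phi_a(t)\le b\tag{4}
$$

for every row or column index $i$. In particular, every entry of $\widehat X_t$ lies in $[-b,b]$.

On the convex set $\{\|Z\|_{\rm row}^2\le b\}$, Lemma 7(a) bounds the second derivative of $f$ in a direction $\delta Z$ by $2K(2b+\rho)\|\delta Z\|_F^2$. It also gives $g_t\le\Gamma:=2K\rho$. Thus (1) and the other step-size hypotheses of Theorem 3 hold, with $\ell\le C\log(m/\alpha)$.

**Step 2: smoothness up to a tolerance.** Let $\tilde\phi$ agree with $\phi$ on $[-b,b]$ and continue along its tangents outside. Then $\tilde\phi\le\phi$, and $\tilde\phi$ is convex, 1-smooth and $\rho$-Lipschitz. Put $F(Y)=\frac1m\sum_a\tilde\phi(\langle S_a,Y\rangle,y_a)$. By Step 1, replacing $\phi$ with $\tilde\phi$ does not change the trajectory.

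Let $\psi(z)=\max_{|x|\le2\rho}(xz-x^2/2)$. This function is $2\rho$-Lipschitz and at most $z^2/2$. It also satisfies $\psi(sz)\le s^2\psi(z)$ for $s\ge1$. Apply Lemma 8 at radius $\theta_0=\rho\lambda/K$ and rescale. We obtain

$$
\frac1m\sum_a\psi(H_a)\le\tfrac52K\theta^2\qquad\text{whenever }\|H\|_*\le\theta\text{ and }\theta\ge\theta_0.
$$

Given $Y,Y'$, let $\delta_a$ be the difference of the loss derivatives at sample $a$. Convexity and 1-smoothness give $\frac1{2m}\sum_a\delta_a^2\le D:=D_F(Y',Y)$. Since $\delta_aH_a\le\delta_a^2/2+\psi(H_a)$,

$$
\|\nabla F(Y')-\nabla F(Y)\|\le D/\theta+\tfrac52K\theta .
$$

Taking $\theta=\theta_0+\sqrt{D/K}$ proves Condition 4 with $L=8K$ and $\nu=3\rho\lambda\le1/\tau$. Theorem 3 yields

$$
F(Y_T)+\frac{\|Y_T\|_*}{2\tau}\le F(X/d)+C\log^3(m/\alpha)\sqrt{KR^3/\tau}.\tag{5}
$$

**Step 3: generalization.** Apply Lemma 8 to $\tilde\phi(\cdot,y)-\tilde\phi(0,y)$ at radius $R$ and at the powers of two in $[1,2b]$. These radii cover $Y_T$, because $\|Y_T\|_*\le b$. We have $\tilde\phi\le\phi$, with equality at every entry of $\widehat X_T$. Hence

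$$
\mathcal L(\widehat X_T)-\mathcal L(X)\le F(Y_T)-F(X/d)+\rho\lambda\big(2\|Y_T\|_*+1+R\big).
$$

Since $2\rho\lambda\le1/(2\tau)$, inequality (5) completes the proof. ∎

## Appendix E. Proof of Theorem 2

Let $\Lambda=\log(1/\alpha)$ and $N=K\kappa\Lambda$. For large constants $C_1,C_2$, set

$$
\tau_0=N^8,\qquad\bar s=N^9,\qquad k=\lceil C_1K\bar s^2/\Lambda^2\rceil,\qquad\tau=N^{-C_2}/\lambda .
$$

Round the two times so that $t_0=\tau_0/\eta$ and $T=\tau/\eta$ are integers. Below, $P$ denotes a factor of at most $N^C$, with $C$ independent of $C_2$. Thus $P\lambda\tau$ is smaller than any required power of $1/N$.

Write $Y^\star=X^\star/d=U^\star\Sigma V^{\star\top}$ and $\Delta_t=Y_t-Y^\star$. It suffices to find $t\le T$ with $\|\Delta_t\|_F\le P/\tau$. We may therefore assume that $\tau\ge N^9$ and

$$
\|\Delta_t\|_F\ge1/\tau\qquad(t\le T).\tag{6}
$$

Bounded entries give $\|Y^\star\|_F\le1$ and $\|U^\star\|_{\rm row},\|V^\star\|_{\rm row}\le\kappa$. Let $\Xi=\frac1m\sum_a(y_a-X^\star_{i_aj_a})S_a$. Apply matrix Bernstein to $\Xi$, to $d^2\sum_j\hat\pi_{ij}V_{j,\cdot}^{\star\top}V_{j,\cdot}^\star$ for each row $i$, and to the analogous matrix for each column. With probability at least $1-m^{-8}$, for all $A,B$,

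$$
\|\Xi\|\le\lambda,\quad|\mathcal D(AV^{\star\top},AV^{\star\top})|\le\kappa^2\lambda\|A\|_F^2,\quad|\mathcal D(U^\star B^\top,U^\star B^\top)|\le\kappa^2\lambda\|B\|_F^2.\tag{7}
$$

Step 1 of Appendix D uses only Lemma 7(a) and the step size. So (1), (2) and (4) hold up to $T$, and $\|\Delta_t\|_m\le8$. The excess training loss

$$\gamma_t=\tfrac12\|\Delta_t\|_m^2-\langle\Xi,\Delta_t\rangle$$

is nonincreasing. Applying (5) with horizon $\tau_0$ and $R\le\kappa$ gives

$$
\gamma_t\le1/(800K^3\kappa^2)\qquad(t_0\le t\le T).\tag{8}
$$

Put $s_t=\eta\sum_{j<t}\|\Delta_j\|_m$. Steps 1–3 assume $s_t\le\bar s$, and Step 4 proves this bound.

**Step 1: effective rank.** We show that $\sigma_{k+1}(Z_t)\le\sqrt\alpha$. We may assume $k<d$.

At a given iteration, let $\delta_a=\langle S_a,\Delta\rangle$. For each of the $d$ row and column indices, put $q_i=\frac dm\sum_{a\sim i}\delta_a^2$. Let $A,B$ have $k$ columns and operator norm at most $e$, and put $\mathsf q=\sum_iq_i\|A_i\|^2+\sum_jq_j\|B_j\|^2$. We claim that

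$$
|\langle G,AB^\top\rangle|\le C\sqrt{Kk}\,\|\Delta\|_m+P\lambda(1+\mathsf q).\tag{9}
$$

We have $\langle G,H\rangle=\langle\Delta,H\rangle_m-\langle\Xi,H\rangle$, and the noise term is at most $Ck\lambda$. Put $x_i=d\|A_i\|^2$, $x_j'=d\|B_j\|^2$ and $\beta=(k\lambda)^{-2}$.

First consider samples with $x_{i_a},x'_{j_a}\le\beta$. Set the other rows of $A$ and $B$ to zero. Lemma 7(d) with $\epsilon=1/k$ bounds the squared $\|\cdot\|_m$-norm of the resulting product by $CKk$. These samples therefore contribute at most $C\sqrt{Kk}\|\Delta\|_m$.

Next consider samples with $x_{i_a}\ge\max\{\beta,x'_{j_a}\}$. Let $I_u=\{i:x_i\ge\max(\beta,u)\}$ and $J_u=\{j:x_j'>u\}$. By Cauchy–Schwarz and Lemma 7(c) with $\epsilon=1$, these samples contribute at most

$$
\sqrt{\mathsf q}\,\Big(\int_0^\infty\hat\pi(I_u\times J_u)\,du\Big)^{1/2}\le C\sqrt{\mathsf q}\,\big(Kk^2/\beta+k\lambda^2\big)^{1/2}\le P\lambda\sqrt{\mathsf q}.
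$$

The remaining samples are handled symmetrically. This proves (9).

Individual $q_i$ may be large at a given time, so we measure volume with weights. Let $Q_t=\mathrm{diag}(q_i(t))/(48K\tau)$ and $\Omega_t=\exp(-\eta\sum_{j<t}Q_j)$. Since $\delta_a^2\le4\phi_a+8$, inequality (4) shows that the diagonal entries of $\Omega_t$ lie in $[1/e,1]$. Moreover,

$$
\Omega_{j+1}Z_{j+1}=M_j\,\Omega_jZ_j,\qquad M_j=e^{-\eta Q_j}\big(I-\eta\,\Omega_j\mathcal G_j\Omega_j^{-1}\big).
$$

Let $O$ contain the top $k$ right singular vectors of $Z_t$. Let $W$ be an orthonormal basis for the columns of $\Omega_jZ_jO$. At step $j$, the logarithm of the volume spanned by these columns increases by

$$
\begin{aligned}
\tfrac12\log\det(W^\top M_j^\top M_jW)&\le\tfrac12\mathrm{tr}\big(W^\top(M_j^\top M_j-I)W\big)\\
&\le-\eta\,\mathrm{tr}(W^\top Q_jW)-\eta\big\langle\mathcal G_j,\Omega_jW(\Omega_j^{-1}W)^\top\big\rangle+\eta/\tau .
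\end{aligned}
$$

The last term covers the higher-order terms, which are at most $\eta^2m^C$, because $\eta\le\alpha^2$.

The inner product is a sum of two terms of the form (9), each with $\mathsf q\le CK\tau\,\mathrm{tr}(W^\top Q_jW)$. The negative trace absorbs $P\lambda\mathsf q$. The increment is thus at most $\eta(C\sqrt{Kk}\|\Delta_j\|_m+2/\tau)$. Summing over $j<t$ gives, for large $C_1$,

$$
\sigma_k(Z_t)\le C\alpha\exp\big(C\bar s\sqrt{K/k}\big)\le\sqrt\alpha .
$$

**Step 2: equivalence of norms.** Drop the index $t$. Let $\Pi=I-U^\star U^{\star\top}$, $E_U=\Pi U$ and $E_V=(I-V^\star V^{\star\top})V$. Then

$$
\Delta=AV^{\star\top}+U^\star B^\top+E_UE_V^\top
$$

for some $A,B$ with $\|A\|_F,\|B\|_F\le\|\Delta\|_F$. By (4), $\|E_U\|_{\rm row},\|E_V\|_{\rm row}\le P\sqrt\tau$.

By (2), $\|U^\top U-V^\top V\|\le5\alpha^2$. Since $E_UV^\top=\Pi\Delta$, it follows that $\|E_UU^\top\|_F^2\le\|\Delta\|_F^2+40K\tau\alpha^2$. Step 1 and (6) now give

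$$
\|E_U\|_F^2\le\|E_UU^\top\|_*\le\sqrt k\,\|E_UU^\top\|_F+d\alpha\le2\sqrt k\,\|\Delta\|_F.\tag{10}
$$

The same bound holds for $E_V$, so $\|\Delta\|_*\le P\|\Delta\|_F$.

Replacing $E_U,E_V$ by $E_UO,E_VO$ changes $\Delta$ by at most $\alpha$ in operator norm. This changes $\mathcal D(\Delta,\Delta)$ by at most $m^C\alpha\le\lambda\tau\|\Delta\|_F^2$. After this replacement, expand $\mathcal D(\Delta,\Delta)$. Use (7) for the first two squares, Lemma 7(d) with $\epsilon=\lambda\tau$ for the third, and Lemma 7(b) for the cross terms. With (6), we obtain

$$
|\mathcal D(\Delta,\Delta)|\le P\big(\lambda\tau\|\Delta\|_F^2+\lambda\sqrt\tau\|\Delta\|_F^{3/2}+\lambda\|\Delta\|_F\big)\le P\lambda\tau\|\Delta\|_F^2 .
$$

Likewise $|\langle\Xi,\Delta\rangle|\le P\lambda\tau\|\Delta\|_F^2$. Since $\|\Delta\|_\pi^2\ge\|\Delta\|_F^2/K$, we conclude that

$$
\|\Delta\|_F^2\le2K\|\Delta\|_m^2,\qquad\tfrac14\|\Delta\|_m^2\le\gamma\le\|\Delta\|_m^2.\tag{11}
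$$

**Step 3: decay.** Let $t\ge t_0$. By (8) and (11), $\|\Delta\|_F\le1/(10K\kappa)$. The bound on the imbalance then gives $\|U\|,\|V\|\le2$. With $M=V^\star\Sigma^{-1}U^{\star\top}$, we have

$$
E_UV^\top=\Delta-YM\Delta+\Delta M\Delta .
$$

Since $\|U^\top G\|_F\le\sqrt h$, the middle term satisfies

$$
|\langle G,YM\Delta\rangle|\le2\kappa\sqrt h\,\|\Delta\|_F\le\tfrac18\|\Delta\|_m^2+16K\kappa^2h.
$$

The last term factors as $(\Delta V^\star\Sigma^{-1})(\Delta^\top U^\star)^\top$, and both factors have row norm at most $P\sqrt\tau$. Lemma 7(d) with $\epsilon=1$ gives

$$
\|\Delta M\Delta\|_m^2\le2K\kappa^2\|\Delta\|_F^4+P\lambda^2\tau\|\Delta\|_F^2\le\tfrac1{16}\|\Delta\|_m^2 .
$$

The terms involving $\Xi$ total at most $P\lambda\tau\|\Delta\|_F^2$. Hence

$$\langle G,E_UV^\top\rangle\ge\tfrac12\|\Delta\|_m^2-16K\kappa^2h.$$

One step of GD increases $\|E_U\|_F^2$ by at most $-2\eta\langle G,E_UV^\top\rangle+\eta^2h$. Define $\Psi=\|E_U\|_F^2+66K\kappa^2\gamma$. By (1), (6), (10) and (11),

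$$
\Psi_{t+1}\le\Psi_t-\eta\|\Delta_t\|_m^2,\qquad\frac1{8K\tau^2}\le\Psi_t\le4\sqrt{Kk}\,\|\Delta_t\|_m.\tag{12}
$$

**Step 4: conclusion.** We have $s_{t_0}\le8N^8\le\bar s/4$. Suppose $s_t\le\bar s$ for some $t_0\le t<T$. For $t_0\le j<t$, (12) gives $\Psi_{j+1}\le\Psi_j\exp(-\eta\|\Delta_j\|_m/(4\sqrt{Kk}))$. Therefore

$$
s_t-s_{t_0}\le4\sqrt{Kk}\,\log\frac{\Psi_{t_0}}{\Psi_t}\le\frac{C\sqrt{C_1}\,K\log m}{\Lambda}\,\bar s\le\frac{\bar s}2,
$$

where the last inequality uses the assumption on $\alpha$. Thus $s_{t+1}\le\bar s$, and (12) holds up to $T$.

Finally, (12) gives $\Psi_{t+1}\le\Psi_t-\eta\Psi_t^2/(16Kk)$. It follows that $\Psi_{\lceil T/2\rceil}\le CKk/\tau$, and hence $\eta\sum_{T/2\le t<T}\|\Delta_t\|_m^2\le CKk/\tau$. By (11), some $t\le T$ has $\|\Delta_t\|_F^2\le P/\tau^2$. ∎

## Appendix F. Proof of Theorem 4

In this appendix, $t$ is continuous time. Fix a small absolute constant $\epsilon$. Let $\psi(\theta)=\alpha^2\sinh2\theta$, and define $\Lambda$ by $\psi(\Lambda)=1$. Then $\Lambda=\log(1/\alpha)+O(1)$.

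**Construction.** Let $Y'$ be the trailing block of $Y$, indexed by $0,1,\dots,n/3$. Let $\sinh s=1$. For $1\le q\le n/3$, put

$$
C_{3q-2}=-C_{3q}=(-1)^qs\,(e_0e_q^\top+e_qe_0^\top),\qquad C_{3q-1}=(-1)^q(\log2)\,e_qe_q^\top .
$$

Set $B_j=C_j+\epsilon e_0e_0^\top$ and define

$$
z_0=1,\qquad z_j=Y_{jj}+\frac{\langle B_j,Y'\rangle}\Lambda\quad(1\le j\le n),\qquad F(Y)=\frac12\sum_{j=0}^{n-1}(z_j-z_{j+1})^2 .
$$

The entry $Y'_{00}$ cancels from every difference except the first. Each entry of $Y$ thus enters a bounded number of differences, each difference involves a bounded number of entries, and $F$ is $C$-smooth. The matrix whose only nonzero entry is $Y'_{00}=\Lambda/\epsilon$ has zero loss. This proves part 1.

Let $\mathsf H$ be the Hessian of $F$ in $z$. It is tridiagonal and positive definite, with $\|\mathsf H\|\le4$. Put $p=\mathsf H(\mathbf 1-z)$ and $\theta(t)=\int_0^tp$. The gradient of $F$ is symmetric and block diagonal, so $U\pm V$ evolve linearly. Hence $Y$ is block diagonal, with

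$$
Y_{jj}=\psi(\theta_j),\qquad Y'=\frac{\alpha^2}2\big(\Phi_+\Phi_+^\top-\Phi_-\Phi_-^\top\big),\qquad\dot\Phi_\pm=\pm\frac1\Lambda\sum_jp_jB_j\Phi_\pm,\quad\Phi_\pm(0)=I.
$$

**Step 1: the chain alone.** Use bars for the system with $Y'$ removed. Thus $\bar z=\psi(\bar\theta)$ and $\dot{\bar\theta}=\bar p=\mathsf H(\mathbf 1-\bar z)$.

We have $\bar p(0)=e_1$ and $\dot{\bar p}=-\mathsf H\,\mathrm{diag}(\psi'(\bar\theta))\,\bar p$. This system is tridiagonal with positive entries next to the diagonal, so $\bar p>0$ for $t>0$. Consequently, $\bar r_j:=\bar z_j-\bar z_{j+1}=\sum_{i>j}\bar p_i$ is positive and decreasing in $j$. In particular, $\Lambda>\bar\theta_1>\dots>\bar\theta_n$.

Let $t_J$ be the time at which $\bar\theta_J=(1-\epsilon)\Lambda$, and set $t_0=0$. Until $t_J$, we have $\bar z_J\le e^{-2\epsilon\Lambda}\le\frac14$. Since $\frac d{dt}\sum_jj\bar\theta_j=1-\bar z_n$, these times exist, and $\tau:=t_n$ lies in $[\Lambda n^2/4,\Lambda n^2]$.

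Call $[t_{J-1},t_J]$ phase $J$. We show that, in this phase, the coordinates other than $J$ move little. For the later coordinates,

$$
\sum_{i>J}\bar\theta_i(t_J)=\int_0^{t_J}\bar r_J\le\tau e^{-2\epsilon\Lambda}\le\epsilon\Lambda.\tag{13}
$$

For the earlier ones, fix $1\le J<n$ and $0<u<t_{J+1}-t_J$. For $1\le j<n$, put $w_j(t)=\bar\theta_j(t)-\bar\theta_{j+1}(t+u)$. For $0\le j<n$, put $v_j(t)=\bar z_j(t)-\bar z_{j+1}(t+u)$. Then $v_0\ge0$, and $v_j$ is a positive multiple of $w_j$ for $j\ge1$. Moreover,

$$
\dot w_j=v_{j-1}-2v_j+v_{j+1}\quad(j\le n-2),\qquad\dot w_{n-1}=v_{n-2}-v_{n-1}-\bar r_{n-1}(t).
$$

Consider the closed set of vectors in which no negative entry precedes a positive entry. It is preserved by each of the following operations:

- multiplying a coordinate by a positive number;
- adding a nonnegative multiple of a coordinate to a neighbor;
- increasing the first coordinate, or decreasing the last.

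The equation for $w$ is a sum of vector fields that generate these operations. By the Lie–Trotter formula, it preserves the set.

Now $w(0)\le0$ and $w_J(t_J)>0$, so $w_j(t_J)\ge0$ for $j<J$. Letting $u\uparrow t_{J+1}-t_J$ gives $\bar\theta_{j+1}(t_{J+1})\le\bar\theta_j(t_J)$. By telescoping,

$$
\sum_{j\le J}\big(\bar\theta_j(t_{J+1})-\bar\theta_j(t_J)\big)\le\bar\theta_1(t_{J+1})-\bar\theta_J(t_J)\le\epsilon\Lambda.\tag{14}
$$

On phase $J$, define $\chi(t)=e_J\,\bar p_J(t)/\int_{t_{J-1}}^{t_J}\bar p_J$. By (13) and (14), $\int\|\bar p/\Lambda-\chi\|_1\le4\epsilon$ over every phase.

**Step 2: a small block barely affects the chain.** Let $t'\le\tau$ be maximal such that $\|Y'\|\le\alpha$ on $[0,t']$. On this interval, $\xi=z-\psi(\theta)$ satisfies $\|\xi\|\le C\sqrt n\,\alpha$. Since $\psi$ is increasing,

$$
\tfrac12\tfrac d{dt}\,(\theta-\bar\theta)^\top\mathsf H^{-1}(\theta-\bar\theta)\le\|\theta-\bar\theta\|\,\|\xi\|.
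$$

Thus $\|\theta-\bar\theta\|\le C\sqrt n\,\alpha\tau\le1$. As $\psi'\le C$ on $[-\Lambda-1,\Lambda+1]$, we also have $\|p-\bar p\|\le C\sqrt n\,\alpha\tau$. Therefore $\int_0^{t'}\|p-\bar p\|_1\le Cn\alpha\tau^2\le\epsilon$.

**Step 3: the block stays small.** Let $x(t)=\Phi_\pm(t)x(0)$ with $\|x(0)\|_\infty\le1$, and put $M=1+\sup_{[0,t']}|x_0|$.

For $q\ge1$, we have $|\dot x_q|\le\omega_q(|x_q|+M)$, where $\omega_q=(|p_{3q-2}|+|p_{3q-1}|+|p_{3q}|)/\Lambda$. The integral of $\omega_q$ is at most $4$ in total, and at most $2\epsilon$ before phase $3q-2$. Hence $|x_q|\le CM$ throughout, and $|x_q|\le1+C\epsilon M$ before that phase.

Group the phases into periods of six. Over each period,

$$
\dot x=\pm\sum_j\chi_jC_jx+\zeta,\qquad\int\|\zeta\|_\infty\le C\epsilon M .
$$

Without $\zeta$, a period acts only on coordinate $0$ and two previously unused coordinates $q,q+1$. Its propagators are bounded by a constant. The three phases belonging to one such coordinate have propagator $e^{\pm C_{3q}}e^{\pm C_{3q-1}}e^{\pm C_{3q-2}}$, whose $(0,0)$ entry is

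$$
\cosh^2s-2^{\varsigma}\sinh^2s=2-2^{\varsigma},\qquad\varsigma=\pm(-1)^q.
$$

The $(0,0)$ entry for the whole period is the product of these values for $q$ and $q+1$. One of the two has $\varsigma=1$, so the product is zero.

By variation of constants, $|x_0|\le C+C\epsilon M$ at the end of every period. With a larger constant, the same bound then holds throughout each period. For small $\epsilon$, this gives $M\le C$. Therefore $\|Y'\|\le Cn\alpha^2<\alpha$ on $[0,t']$, which forces $t'=\tau$.

**Step 4: conclusion.** At time $\tau$, we have $z_n\le\frac12$. By Cauchy–Schwarz,

$$F(Y_\tau)\ge\frac{(1-z_n)^2}{2n}\ge\frac1{8n}.$$

The function $\bar r_0$ decreases in time, so $\tau\bar r_0(\tau)\le\sum_j\bar\theta_j(\tau)\le n\Lambda$. Thus $\bar r_j(\tau)\le4/n$ for all $j$, and $\bar z_j(\tau)\ge\frac12$ for $j\le n/8$. Step 2 now gives $\|Y_\tau\|_*\ge\sum_j\psi(\theta_j(\tau))\ge n/20$. ∎
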